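\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\HH}{\mathbb H}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Gamma Representations of Univariate Tempered Stable Processes and the Threshold $\alpha=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For $\alpha\in(0,1/2]$, we prove that a non-deterministic L\'evy process on the line is tempered $\alpha$-stable (a Gaussian part being allowed) if and only if it has jointly continuous densities $p_t(x)$ such that $t\mapsto t^\alpha p_t(tx)$ is completely monotone for every $x$. Equivalently, it has a representation of Chambers--Mallows--Stuck type in which the exponential variable is replaced by a gamma variable with shape $1-\alpha$. It follows that, for $\alpha\in[1/2,2)$, every univariate tempered stable density lies above its saddlepoint approximation wherever the latter is defined, and that upward passage times of tempered stable processes without positive jumps are tempered $1/2$-stable. The threshold $1/2$ in the density bound is sharp.
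\end{abstract}

\section{Introduction}

Tempered stable (TS) distributions, in the sense of \cite{Rosinski}, have a L\'evy density of the form $|x|^{-1-\alpha}$ times a completely monotone function on each half-line. Their probability densities are rarely explicit, and this is the main obstacle to simulation and inference. For an exponentially tilted stable law, one can get around it by writing the density as a marginal of a bivariate density. This is done in \cite{Devroye} for $\alpha<1$ and in \cite{Grabchak26} for $\alpha\ge1$. Both papers start from the representation of stable laws due to \cite{Kanter} and \cite{CMS}, and then tilt it. It is natural to ask what takes the place of that representation for a general TS law, and how it depends on $\alpha$.

For a strictly $\alpha$-stable process, the formula of \cite{CMS} reads $X_t\eqd t(W/t)^{1-1/\alpha}a(U)$, where $W$ is exponential, $U$ is uniform, and $a$ is an explicit function. It thus has the form
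\begin{equation}\label{eq: rep}
X_t\eqd t\,H(W/t,U)\quad\mbox{for every }t>0,
\end{equation}
where $W$ and $U$ are independent and the function $H$ does not depend on $t$. The inverse Gaussian generator of \cite{MSH} also has this form, with $W$ equal to half the square of a standard normal variable. So $W$ is gamma with shape $1$ in the first case and shape $1/2$ in the second.

We show that, for $\alpha\in(0,1/2]$, a real L\'evy process satisfies \eqref{eq: rep} with shape $1-\alpha$ if and only if it is tempered $\alpha$-stable. This characterizes these classes through their transition densities alone: $t^\alpha p_t(tx)$ must be completely monotone in $t$. The result allows arbitrary tempering functions, jumps of both signs, a drift, and a Gaussian part. Since the classes decrease as $\alpha$ grows, every TS process with $\alpha\ge1/2$ satisfies \eqref{eq: rep} with shape $1/2$. This includes the whole infinite variation range. For $\alpha\ge1/2$ we obtain three consequences.
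\begin{enumerate}
\item The saddlepoint approximation of \cite{Daniels54} is a lower bound for the density wherever it is defined, and the relative error is completely monotone in time. For $\alpha\ge1$ we also give an explicit upper bound.
\item If the moment generating function is finite near $0$, the method of \cite{MSH} extends to an approximate sampler whose rejection probability bounds its total variation error.
\item If there are no positive jumps, the upward passage times are tempered $1/2$-stable.
\end{enumerate}

The closest earlier results known to us are the following. \cite{JS} refine Kanter's factorization for positive stable laws. \cite{HK} write a strictly stable variable as a free stable variable times a power of a gamma variable with shape $2$. The last step of our proof is a version of their link between classical and free laws. \cite{BKKK} use Kendall's identity to obtain complete monotonicity results for subordinators in Thorin's class, which corresponds to $\alpha=0$; see \cite{Bondesson} for that class. The complex geometry of exponents with completely monotone L\'evy densities is studied in \cite{Kwasnicki}, and one-sided bounds of saddlepoint type for the tails of several particular families are given in \cite{Harremoes}. Our main tool is a maximum principle for the flow of free convolution powers. That flow is due to \cite{NS}, and the fixed point description that we use is from \cite{BB}. No results from free probability are needed in the proofs.

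Section \ref{sec: main} states and proves the characterization. Section \ref{sec: bounds} gives the density bounds, Section \ref{sec: alg} the sampler, and Section \ref{sec: passage} the result on passage times. Section \ref{sec: ext} lists what remains open.

We use the following notation. We write $\Ga(k)$ for the gamma distribution with shape $k$ and rate $1$, $U(0,1)$ for the uniform distribution, and $N(0,1)$ for the standard normal distribution. The open upper half-plane is $\HH$. Powers are principal unless an argument is specified, and $[z^n]f$ is the $n$th Taylor coefficient of $f$ at $0$. We abbreviate ``completely monotone on $(0,\infty)$'' to CM. CM functions are the Laplace transforms of measures on $[0,\infty)$, and they are closed under products, mixtures, and finite pointwise limits; see Chapter 1 of \cite{SSV}.

\section{Main Results}\label{sec: main}

Let $X=(X_t)_{t\ge0}$ be a real L\'evy process and let $\alpha\in(0,2)$. We write $X\in\TS_\alpha$ if its L\'evy measure is
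\begin{equation}\label{eq: levy}
\nu(\rd x)=|x|^{-1-\alpha}\left(q_+(x)1_{x>0}+q_-(-x)1_{x<0}\right)\rd x,\qquad q_\pm(x)=\int_{[0,\infty)}e^{-sx}Q_\pm(\rd s),
\end{equation}
for some measures $Q_\pm$, either of which may vanish. The drift and the Gaussian part are arbitrary, as in the extended classes of \cite{Grabchak16}. If $0<\beta<\alpha$, then $x^{\beta-\alpha}$ is CM, and hence $\TS_\alpha\subset\TS_\beta$.

We say that $X$ has a \emph{gamma representation with shape $k$} if \eqref{eq: rep} holds for some Borel function $H$, where $W\sim\Ga(k)$ and $U\sim U(0,1)$ are independent.

\begin{thrm}\label{thrm: main}
Let $\alpha\in(0,1/2]$ and let $X$ be a non-deterministic real L\'evy process. The following are equivalent.\\
1. $X\in\TS_\alpha$.\\
2. $X$ has a gamma representation with shape $1-\alpha$.\\
3. For $t>0$, $X_t$ has a density $p_t(x)$ that is continuous in $(t,x)$, and $t\mapsto t^\alpha p_t(tx)$ is CM for every $x\in\mathbb R$.\\
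In particular, a non-deterministic process in $\TS_\alpha$ with $\alpha\in[1/2,2)$ has a gamma representation with shape $1/2$, and $t\mapsto\sqrt t\,p_t(tx)$ is CM for every $x$.
\end{thrm}

\begin{remark}
If a non-deterministic TS process has a moment generating function that is finite on some open interval, then no shape below $1/2$ is possible. This follows from part 3 of Theorem \ref{thrm: bounds} below.
\end{remark}

The difficult implication is from 1 to 2. The conditional moments of $H(W,U)$ given $W$ are easy to write down, and the problem is to show that they belong to a \emph{positive} measure. We obtain this measure as a limit along a nonlinear flow. Section \ref{sec: sign} proves an inequality that holds at a zero of a nonnegative density, and Section \ref{sec: flow} uses it to show that the flow preserves positivity. In these two subsections,
$$
0<\alpha<1/2,\qquad \gamma=1+1/\alpha,\qquad \eta=e^{i\pi\alpha},\qquad S=\{re^{i\theta}:r\ge0,\ 0\le\theta\le\pi\alpha\}.
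$$
Note that $\eta^\gamma=-\eta$.

\subsection{A Sign Inequality}\label{sec: sign}

\begin{lemma}\label{lemma: sector}
For $\re u\ge0$, let
$$
\phi(u)=\frac{(u+\eta)^\gamma-(u+\bar\eta)^\gamma}{2i\sin(\pi\alpha)}.
$$
Then $\phi(\bar u)=\overline{\phi(u)}$, and $\im\phi(u)>0$ for $u\in S\setminus[0,\infty)$.
\end{lemma}

\begin{proof}
The symmetry is clear, and it shows that $\phi$ is real on $[0,\infty)$. On the other edge of $S$ we have, for $r>0$,
$$
2\sin(\pi\alpha)\im\phi(r\eta)=(1+r)^\gamma\left(\cos(\pi\alpha)+\re\zeta^\gamma\right),\qquad \zeta=\frac{r\eta+\bar\eta}{1+r}.
$$
Since $\re\zeta=\cos(\pi\alpha)>0$, we can write $\zeta=\cos(\pi\alpha)e^{i\theta}/\cos\theta$ with $|\theta|<\pi\alpha$. The function $\cos(\gamma\theta)/\cos^\gamma\theta$ is even, and its derivative is $-\gamma\sin(\theta/\alpha)/\cos^{\gamma+1}\theta$, which is negative on $(0,\pi\alpha)$. Hence $\re\zeta^\gamma>\re\eta^\gamma=-\cos(\pi\alpha)$, and so $\im\phi(r\eta)>0$.

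Now let $h(u)=\im(\phi(u)-\gamma u^{1/\alpha})$. This function is harmonic inside $S$. It is nonnegative on both edges, because $u^{1/\alpha}$ is real there. By the binomial expansion, $h(u)=O(|u|^{1/\alpha-1})$ at infinity. Take $\lambda\in(1/\alpha-1,1/\alpha)$. On $S$ we have $\re (ue^{-i\pi\alpha/2})^\lambda\ge c|u|^\lambda$ for some $c>0$. Adding a small multiple of this function to $h$ and applying the minimum principle shows that $h\ge0$. Thus $\im\phi(u)\ge\gamma\im u^{1/\alpha}>0$ inside $S$.
\end{proof}

Let $\mathcal N$ be the space of functions $N$ that are continuous on $\overline\HH$, holomorphic on $\HH$, of order $O(|x|^{1+\alpha})$ at infinity, and satisfy $N(x)=T_N(x)+O(|x|^3)$ at $0$ for a polynomial $T_N$ of degree at most two. For $N\in\mathcal N$, set
\begin{equation}\label{eq: J}
J(N)=\int_0^\infty (N-T_N)(v)\,v^{-3-\alpha}\rd v=\bar\eta\int_0^\infty (N-T_N)(-v)\,v^{-3-\alpha}\rd v.
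\end{equation}
The second equality is Cauchy's theorem. Indeed, a semicircle of radius $r$ contributes $O(r^{1-\alpha})$ as $r\to0$ and $O(r^{-\alpha})$ as $r\to\infty$.

\begin{lemma}\label{lemma: key}
Let $\rho\ge0$ be continuous on $\mathbb R$, with $\rho(a)\le C\min\{a^2,a^{-2}\}$ and $\rho(a)>0$ for all large $|a|$. Let
$$
A(x)=\int_{\mathbb R}(x-a)^\alpha\rho(a)\rd a,\qquad x\in\overline\HH,
$$
where $\arg(x-a)\in[0,\pi]$. Then $A^\gamma\in\mathcal N$ and $\im J(A^\gamma)>0$.
\end{lemma}

\begin{proof}
Taking $\arg(a-x)\in[-\pi,0]$, define
$$
L(x)=\int_{-\infty}^0(x-a)^\alpha\rho(a)\rd a,\qquad R(x)=\int_0^\infty(a-x)^\alpha\rho(a)\rd a.
$$
Then $A=L+\eta R$. We also need the companion function $\tilde A=L+\bar\eta R$.

If $\arg x=\theta$, then $L(x)$ and $R(x)$ are nonzero, with
$$
\arg L(x)\in[0,\alpha\theta],\qquad \arg R(x)\in[\alpha(\theta-\pi),0].
$$
Thus $A(x)\in S\setminus\{0\}$. Both terms of $\tilde A(x)$ have arguments in $[\alpha\theta-2\pi\alpha,\alpha\theta]$. Since $\alpha<1/2$, this interval has length less than $\pi$ and lies in $(-\pi,\pi)$. Also $L(0),R(0)>0$. It follows that $A$ and $\tilde A$ avoid $(-\infty,0]$. Therefore $A^\gamma$ and $\tilde A^\gamma$ are continuous on $\overline\HH$, holomorphic on $\HH$, and $O(|x|^{1+\alpha})$ at infinity.

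The function $x\mapsto(x-a)^\alpha$ differs from its second order Taylor polynomial at $0$ by at most $C'|x|^3|a|^{\alpha-3}$. For $|x|\le|a|/2$ this is Taylor's theorem, and for $|x|>|a|/2$ each term satisfies the bound separately. We have $\int|a|^{\alpha-3}\rho(a)\rd a<\infty$. Hence $L$ and $R$ have second order expansions at $0$ with real coefficients and error $O(|x|^3)$. Consequently, $A^\gamma$ and $\tilde A^\gamma$ belong to $\mathcal N$, and their Taylor coefficients are complex conjugates of each other. The functions
$$
N_1=\frac{A^\gamma-\tilde A^\gamma}{2i\sin(\pi\alpha)},\qquad N_2=\frac{\bar\eta A^\gamma-\eta\tilde A^\gamma}{2i\sin(\pi\alpha)}
$$
therefore have real Taylor polynomials, and $A^\gamma=\eta N_1-N_2$. Using the second form in \eqref{eq: J} for $N_1$ and the first for $N_2$, we get
\begin{equation}\label{eq: imJ}
\im J(A^\gamma)=\int_0^\infty\left(\im N_1(-v)-\im N_2(v)\right)v^{-3-\alpha}\rd v.
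\end{equation}

On the negative half-line, $R>0$ and $L\in S\setminus[0,\infty)$. There $N_1=R^\gamma\phi(L/R)$, so $\im N_1>0$ by Lemma \ref{lemma: sector}. On the positive half-line, $L>0$ and $\bar R\in S\setminus[0,\infty)$. There $A^\gamma=-\eta(R+\bar\eta L)^\gamma$ and $\tilde A^\gamma=-\bar\eta(R+\eta L)^\gamma$. Hence $N_2=L^\gamma\phi(R/L)$, so $\im N_2<0$. The integrand in \eqref{eq: imJ} is thus positive.
\end{proof}

\subsection{A Flow That Preserves Positivity}\label{sec: flow}

Fix $\epsilon>0$, real numbers $a_0,\dots,a_m$, and positive weights $\lambda_0,\dots,\lambda_m$ that sum to $1$. On $\Omega=\{\im x>-\epsilon\}$, define
\begin{equation}\label{eq: F}
F(x)=\Big(\sum_{j=0}^m\lambda_j(x+i\epsilon-a_j)^\alpha\Big)^{1/\alpha},\qquad B(x)=F(x)-x.
\end{equation}
The sum has argument in $(0,\pi\alpha)$, so $F$ maps $\Omega$ into $\HH$. Factoring out $x+i\epsilon$ shows that $B$ extends holomorphically to a neighborhood of $\infty$, with $\im B(\infty)=\epsilon$. Thus $B$ is bounded on $\Omega$. Since $\im B\ge\epsilon$ on the boundary line, the same holds on $\Omega$.

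For $s\ge0$ and $x\in\Omega$, the map $\omega\mapsto x+sB(\omega)$ therefore sends $\Omega$ into a compact subset of $\Omega$. By the Schwarz--Pick lemma, it has a unique fixed point $\omega_s(x)$, and $|sB'(\omega_s(x))|<1$. By the implicit function theorem, $\omega_s(x)$ is jointly analytic in $(s,x)$. Set
$$
F_s(x)=F(\omega_s(x))=x+(1+s)B(\omega_s(x)),\qquad A_s=F_s^\alpha.
$$

\begin{prop}\label{prop: flow}
For every $s\ge0$ there is a strictly positive probability density $\rho_s$ such that
\begin{equation}\label{eq: A rep}
A_s(x)=\int_{\mathbb R}(x-a)^\alpha\rho_s(a)\rd a,\qquad x\in\overline\HH.
\end{equation}
\end{prop}

\begin{proof}
We first obtain \eqref{eq: A rep} with a real function $\rho_s$, and then prove that it is positive.

\emph{Step 1.} Let $s$ range over a bounded set. For large $|x|$, the fixed point equation is a contraction on a disc of fixed radius around $x$. Hence $F_s(x)/x$ extends to a jointly analytic function of $(s,1/x)$ near $1/x=0$. For large $x\in\overline\HH$ we thus have a convergent expansion
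$$
A_s(x)=x^\alpha+\alpha(1+s)B(\infty)x^{\alpha-1}+\sum_{n\ge2}c_n(s)x^{\alpha-n},
$$
which may be differentiated in $x$ and $s$. This justifies the differentiations under the integral sign below. Define
\begin{equation}\label{eq: G}
G_s(x)=-\frac1\alpha\int_0^\infty A_s''(x+v)v^{-\alpha}\rd v,\quad x\in\overline\HH,\qquad \rho_s(a)=-\frac1\pi\im G_s(a),\quad a\in\mathbb R.
\end{equation}
Then $\rho_s(a)$ is smooth in $(s,a)$. The integrand is $O(|v|^{-2})$, so we may rotate the ray of integration to the direction of $x$. For large $|x|$, termwise evaluation of the resulting beta integrals gives
$$
G_s(x)=x^{-1}-(1+s)B(\infty)x^{-2}+O(|x|^{-3}).
$$
Therefore, uniformly for bounded $s$,
\begin{equation}\label{eq: tail}
\rho_s(a)=\frac{(1+s)\epsilon}{\pi a^2}+O(|a|^{-3}),\qquad |a|\to\infty.
\end{equation}
Poisson's formula now gives $G_s(x)=\int\rho_s(a)(x-a)^{-1}\rd a$ on $\HH$, and letting $x\to i\infty$ gives $\int\rho_s=1$.

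Evaluate $\int_0^\infty G_s(x+u)u^{\alpha-1}\rd u$ by Fubini's theorem, once from this formula and once from \eqref{eq: G}. After canceling the factor $\pi/\sin(\pi\alpha)$, we find that
$$
A_s'(x)=\alpha\int(x-a)^{\alpha-1}\rho_s(a)\rd a,\qquad x\in\HH.
$$
So the two sides of \eqref{eq: A rep} differ by a constant. Both are $x^\alpha+o(1)$ as $x\to i\infty$, the right side by dominated convergence and \eqref{eq: tail}. This proves \eqref{eq: A rep}.

\emph{Step 2.} Differentiating the fixed point equation gives $\partial_s\omega_s=B(\omega_s)\omega_s'$. Hence
$$
(1+s)\partial_sA_s=(F_s-x)A_s'=\frac1\gamma(A_s^\gamma)'-xA_s'.
$$
Insert this in \eqref{eq: G}. One integration by parts in the term that comes from $xA_s'$ gives
\begin{equation}\label{eq: pde}
(1+s)\partial_s\rho_s(a)=\frac{1}{\pi\alpha\gamma}\im\int_0^\infty(A_s^\gamma)'''(a+v)v^{-\alpha}\rd v-a\rho_s'(a)-(1+\alpha)\rho_s(a).
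\end{equation}

\emph{Step 3.} We have $G_0(x)=\sum_j\lambda_j(x+i\epsilon-a_j)^{-1}$, so $\rho_0$ is a mixture of Cauchy densities and is strictly positive. Suppose that some $\rho_s$ is not strictly positive. By continuity and \eqref{eq: tail}, there is a first time $s>0$ at which $\rho_s$ has a zero, say at $a$. Then
$$
\rho_s\ge0,\qquad\rho_s(a)=\rho_s'(a)=0,\qquad\partial_s\rho_s(a)\le0.
$$
The function $\rho_s(a+\cdot)$ satisfies the assumptions of Lemma \ref{lemma: key}. Three integrations by parts show that the integral in \eqref{eq: pde} equals $\alpha(1+\alpha)(2+\alpha)J(A_s^\gamma(a+\cdot))$. By the lemma, its imaginary part is positive. So \eqref{eq: pde} gives $\partial_s\rho_s(a)>0$, which is a contradiction.
\end{proof}

\begin{remark}
The function $1/F$ is the Cauchy transform of the mean of a Pitman--Yor process with parameters $(\alpha,1)$ and base density $\rho_0$; see \cite{JLP}. The function $1/F_s$ is the Cauchy transform of the free convolution power of order $1+s$ of this law; see \cite{BB}. Proposition \ref{prop: flow} says that this power is again a Pitman--Yor mean.
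\end{remark}

\subsection{Proof of Theorem \ref{thrm: main}}

We need two more lemmas. The first treats finite sums of exponentially tilted one-sided stable processes, and the second passes to limits.

\begin{lemma}\label{lemma: elementary}
Let $\alpha\in(0,1/2)$. Suppose that $\rE e^{zX_t}=e^{t(bz+\psi(z))}$ near $z=0$, where $b\in\mathbb R$ and
\begin{equation}\label{eq: elementary}
\psi(z)=\sum_{j=1}^mc_j\left(1-(1-a_jz)^\alpha\right),\qquad c_j>0,\quad a_j\in\mathbb R\setminus\{0\}.
\end{equation}
Then $X$ has a gamma representation with shape $k=1-\alpha$.
\end{lemma}

\begin{proof}
A drift only adds a constant to $H$, so we take $b=0$. Fix $w>0$ and let
$$
K(y)=y\left(1+\psi(1/y)/w\right).
$$
This function is injective near $\infty$. Its inverse $\Phi$ satisfies $\Phi(x)/x\to1$ and has a Laurent series with real coefficients.

For large $n$, use \eqref{eq: F} with $\epsilon=n^{-2}$, with $\lambda_j=\alpha c_j/(nw)$ for $j\ge1$, and with the remaining weight at $a_0=0$. For large $|x|$,
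$$
F(x)=(x+i\epsilon)\Big(1-\frac{\alpha}{nw}\psi\Big(\frac1{x+i\epsilon}\Big)\Big)^{1/\alpha}.
$$
Thus there are $r$ and $M$ such that, on $\{|x|\ge r\}$, the function $K$ is injective, $|nB|\le M$ for all large $n$, and $nB(x)\to x-K(x)$ uniformly.

Take $s=n-1$ and $\im x>r+M$. The map $\omega\mapsto x+sB(\omega)$ sends the closed disc of radius $M$ around $x$ into itself, so this disc contains $\omega_s(x)$. As $n\to\infty$, every limit point of $\omega_s(x)$ solves $K(\omega)=x$. Hence $F_s(x)=\omega_s(x)+B(\omega_s(x))\to\Phi(x)$. The convergence is locally bounded, so the derivatives converge too. By Proposition \ref{prop: flow},
$$
F_s(x)^{-k}F_s'(x)=\int(x-a)^{-k}\rho_s(a)\rd a.
$$
Let $\mu_w$ be a vague subsequential limit of the probability measures $\rho_s(a)\rd a$. The kernel vanishes as $|a|\to\infty$, so
\begin{equation}\label{eq: stieltjes}
x^{-k}\left(\Phi(x)/x\right)^{-k}\Phi'(x)=\int(x-a)^{-k}\mu_w(\rd a).
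\end{equation}
By analytic continuation, this holds for all $x\in\HH$ with $|x|$ large.

Let $x$ approach a large positive number $x_0$. The left side of \eqref{eq: stieltjes} becomes real. On the right, $-\im(x-a)^{-k}$ is nonnegative, and its limit is positive for $a>x_0$. Fatou's lemma gives $\mu_w((x_0,\infty))=0$. After multiplying by $e^{i\pi k}$, the same argument applies on the negative half-line. So $\mu_w$ has compact support.

Let $M_n(w)$ be the $n$th moment of $\mu_w$. Comparing coefficients in \eqref{eq: stieltjes} and substituting $x=K(y)$ in an integral over a large circle, we get
$$
\frac{\Gamma(n+k)}{\Gamma(k)\,n!}M_n(w)=\frac1{2\pi i}\oint x^{n-1}\Big(\frac{x}{\Phi(x)}\Big)^k\Phi'(x)\rd x=[z^n]\Big(1+\frac{\psi(z)}w\Big)^{n+k-1}.
$$
Since $\psi(0)=0$, this says that
\begin{equation}\label{eq: moments}
M_n(w)=n!\sum_{j=0}^n\frac{\Gamma(k)}{\Gamma(n+k-j)}\,\frac{[z^n]\psi^j}{j!\,w^j}.
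\end{equation}
In particular, $\mu_w$ is a probability measure. It is determined by its moments, which are continuous in $w$, so $w\mapsto\mu_w$ is weakly continuous.

Let $H(w,\cdot)$ be $w$ times the quantile function of $\mu_w$, and let $W\sim\Ga(k)$. We have $\rE W^{n-j}=\Gamma(n+k-j)/\Gamma(k)$. Hence \eqref{eq: moments} gives
$$
\rE\left[(tH(W/t,U))^n\right]=\rE\left[W^nM_n(W/t)\right]=n!\,[z^n]e^{t\psi(z)}=\rE X_t^n,
$$
where the case of even $n$ supplies the integrability. The law of $X_t$ is determined by its moments, and \eqref{eq: rep} follows.
\end{proof}

\begin{lemma}\label{lemma: closure}
Let $X^{(n)}$ and $X$ be L\'evy processes with $X^{(n)}_1\to X_1$ in distribution. If $X^{(n)}$ has a gamma representation with shape $k_n$ and $k_n\to k>0$, then $X$ has one with shape $k$.
\end{lemma}

\begin{proof}
With $Y=H(W,U)$, a change of variables shows that \eqref{eq: rep} is equivalent to
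\begin{equation}\label{eq: tilt}
\rE f(X_t/t)=t^k\,\rE\left[e^{(1-t)W}f(Y)\right]
\end{equation}
for all $t>0$ and all bounded continuous $f$. Let $(W_n,Y_n)$ be the corresponding pairs for $X^{(n)}$. Both marginals converge, so a subsequence converges in distribution to a pair $(W,Y)$ with $W\sim\Ga(k)$. The variables $e^{(1-t)W_n}$ are uniformly integrable, since their means $t^{-k_n}$ converge to the mean of the limit. Also $X^{(n)}_t\to X_t$ in distribution for each $t$. So \eqref{eq: tilt} passes to the limit, and we take $H(w,\cdot)$ to be the conditional quantile function of $Y$ given $W=w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
\emph{1 implies 2.} First let $\alpha<1/2$. Let $\mathcal C$ be the weak closure of the set of laws of $X_1$ covered by Lemma \ref{lemma: elementary}. It is closed under convolution, and it contains the normal laws by the central limit theorem. For $\xi\in\mathbb R$,
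$$
\int_0^\infty(e^{i\xi x}-1)x^{-1-\alpha}e^{-sx}\rd x=|\Gamma(-\alpha)|\left(s^\alpha-(s-i\xi)^\alpha\right).
$$
This is continuous in $s\ge0$, and for $s>0$ it is a term of \eqref{eq: elementary}. If $Q_\pm$ have bounded supports, we can approximate them weakly by finitely supported measures on $(0,\infty)$, so the law of $X_1$ is in $\mathcal C$. For general $Q_\pm$, we restrict them to $[0,n]$ and let $n\to\infty$ in the L\'evy--Khintchine formula. Lemma \ref{lemma: closure} now gives the representation.

If $X\in\TS_{1/2}$, then $X\in\TS_\beta$ for every $\beta\in(0,1/2)$. We apply Lemma \ref{lemma: closure} with $X^{(n)}=X$ and $k_n\downarrow1/2$.

\emph{1 implies 3.} Either there is a Gaussian part, or one of $q_\pm$ is bounded away from zero on $(0,1]$. In both cases there is a $c>0$ with $|\rE e^{i\xi X_t}|\le e^{-ct|\xi|^\alpha}$ for $|\xi|\ge1$. So a jointly continuous density exists. By statement 2 and \eqref{eq: tilt},
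\begin{equation}\label{eq: weak cm}
t\mapsto t^{\alpha-1}\rE f(X_t/t)\mbox{ is CM for every bounded continuous }f\ge0.
\end{equation}
This function equals $\int f(y)t^\alpha p_t(ty)\rd y$. Letting $f$ run through an approximate identity at $x$ gives statement 3.

\emph{Each of 2 and 3 implies 1.} Each of them gives \eqref{eq: weak cm}. Let $f\ge0$ be continuous with compact support in $(0,\infty)$. Applying \eqref{eq: weak cm} to $f(\delta\,\cdot)$ at $t=\delta s$ shows that
$$
s\mapsto s^\alpha(\delta s)^{-1}\rE f(X_{\delta s}/s)
$$
is CM. As $t\downarrow0$, the measures $t^{-1}\rP(X_t\in\cdot)$ converge vaguely to $\nu$ away from $0$; see Corollary 8.9 in \cite{Sato}. Letting $\delta\downarrow0$, we see that $h_f(s)=s^\alpha\int f(y/s)\nu(\rd y)$ is CM.

Choose functions $f_n$ whose supports shrink to $\{1\}$, with $\int f_n(u)u^{-1}\rd u=1$. Then the measures $h_{f_n}(s)s^{-1-\alpha}\rd s$ converge vaguely to $\nu$ on $(0,\infty)$. As the $h_{f_n}$ are nonincreasing, this also shows that they are locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a function $q_+$, which is CM. Thus $\nu(\rd s)=q_+(s)s^{-1-\alpha}\rd s$ on $(0,\infty)$. The same argument for $-X$ completes \eqref{eq: levy}.
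\end{proof}

\section{Density Bounds}\label{sec: bounds}

From now on, let $\psi(z)=\log\rE e^{zX_1}$ and let $D$ be the interior of the set of real $z$ where it is finite. For $x=\psi'(z)$ with $z\in D$, the saddlepoint approximation to $p_t(tx)$ is
$$
\hat p_t(tx)=\frac{e^{-tI(x)}}{\sqrt{2\pi t\psi''(z)}},\qquad I(x)=zx-\psi(z).
$$
For $x\notin\psi'(D)$, we set $\hat p_t(tx)=0$.

\begin{thrm}\label{thrm: bounds}
Let $X\in\TS_\alpha$ be non-deterministic, assume that $D\ne\emptyset$, and let $x=\psi'(z)$ with $z\in D$.\\
1. If $\alpha\ge1/2$, then $t\mapsto p_t(tx)/\hat p_t(tx)-1$ is CM and tends to $0$ as $t\to\infty$. In particular, $p_t(tx)\ge\hat p_t(tx)$ for all $t>0$.\\
2. If $\alpha\ge1$, then for all $t>0$
$$
\hat p_t(tx)\le p_t(tx)\le\hat p_t(tx)\left(1+\frac{\psi^{(4)}(z)}{8t\,\psi''(z)^2}\right).
$$
3. For any $\alpha\in(0,2)$ and $\beta>1/2$, the function $t\mapsto t^\beta p_t(tx)$ is not CM.
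\end{thrm}

\begin{proof}
Write $\kappa_j=\psi^{(j)}(z)$. The measures $Q_+$ and $Q_-$ have no mass below $\sup D$ and $-\inf D$, respectively. Hence the process obtained by exponential tilting with parameter $z$ is again in $\TS_\alpha$. Its density at time $t$, evaluated at its mean $tx$, is $e^{tI(x)}p_t(tx)$. Its characteristic function is integrable, so the local central limit theorem for densities \citep[Section XV.5]{Feller} gives
\begin{equation}\label{eq: llt}
\sqrt n\,e^{nI(x)}p_n(nx)\to(2\pi\kappa_2)^{-1/2}
\end{equation}
along the integers.

Suppose that $t^\beta p_t(tx)=\int e^{-tw}m_x(\rd w)$ for a measure $m_x$. By \eqref{eq: llt}, $m_x$ has no mass below $I(x)$. So $e^{tI(x)}t^\beta p_t(tx)$ decreases to $m_x(\{I(x)\})$. For $\beta>1/2$ this contradicts \eqref{eq: llt}, which proves part 3. For $\beta=1/2\le\alpha$, the measure $m_x$ exists by Theorem \ref{thrm: main}, and
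\begin{equation}\label{eq: atom}
m_x(\{I(x)\})=(2\pi\kappa_2)^{-1/2}.
\end{equation}
Removing this atom proves part 1.

It remains to prove the upper bound in part 2. Let $V(\xi)=\psi(z)-\re\psi(z+i\xi)$. The tilted process is in $\TS_1$, and $\int_0^\infty\cos(\xi y)e^{-y/a}\rd y=a/(1+a^2\xi^2)$. Hence
$$
V''(\xi)=\int_{[0,\infty)}\frac{\tau(\rd a)}{1+a^2\xi^2}
$$
for a measure $\tau$ with total mass $\kappa_2$ and $\int a^2\tau(\rd a)=\kappa_4/2$. The Gaussian part corresponds to an atom at $0$. Let $b=\kappa_4/(3\kappa_2)$. The inequalities of Jensen and Bernoulli give
$$
V''(\xi)\ge\frac{\kappa_2}{1+3b\xi^2/2}\ge\frac{\kappa_2}{(1+b\xi^2)^{3/2}},\qquad\mbox{and so}\qquad V(\xi)\ge\frac{\kappa_2\xi^2}{1+\sqrt{1+b\xi^2}}.
$$
Thus $V(\xi)\le v$ implies that $|\xi|\le\sqrt{2v/\kappa_2}\,(1+bv/(4\kappa_2))$. By Fourier inversion,
\begin{align*}
e^{tI(x)}p_t(tx)&\le\frac1\pi\int_0^\infty e^{-tV(\xi)}\rd\xi\le\frac t\pi\int_0^\infty e^{-tv}\sqrt{\frac{2v}{\kappa_2}}\Big(1+\frac{bv}{4\kappa_2}\Big)\rd v\\
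&=\frac1{\sqrt{2\pi t\kappa_2}}\Big(1+\frac{\kappa_4}{8t\kappa_2^2}\Big).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The lower bound fails in $\TS_\alpha$ for every $\alpha\in(0,1/2)$. Take $\psi(z)=1-(1-z)^\alpha$ and $x>0$. Then $p_t(tx)=e^{t-tx}t^{-1/\alpha}f(t^{1-1/\alpha}x)$, where $f$ is a positive stable density and $f(y)\sim cy^{-1-\alpha}$ as $y\to\infty$. As $t\downarrow0$, the ratio $p_t(tx)/\hat p_t(tx)$ is of order $t^{1/2-\alpha}$, and so it tends to $0$. At $\alpha=1/2$ this example is the inverse Gaussian process, for which $p_t=\hat p_t$; see \cite{Daniels80}.
\end{remark}

\section{Simulation Algorithm}\label{sec: alg}

Let $X\in\TS_\alpha$ be non-deterministic, with $\alpha\ge1/2$ and $0\in D$. The function $z\psi'(z)-\psi(z)$ has derivative $z\psi''(z)$. So, for $w>0$, the equation
\begin{equation}\label{eq: roots}
z\psi'(z)-\psi(z)=w
\end{equation}
has at most one root $z_-<0$ and at most one root $z_+>0$ in $D$. Set
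$$
r_\pm(w)=\frac1{|z_\pm|}\sqrt{\frac{w}{2\psi''(z_\pm)}},
$$
with $r_\pm(w)=0$ if the root does not exist. Algorithm \ref{alg: main} uses these numbers as probabilities. That they can be used in this way is a consequence of Theorem \ref{thrm: main}.

\begin{algorithm}[ht]
\caption{Approximate simulation of $X_t$ for $\alpha\ge1/2$ and $0\in D$.}\label{alg: main}
\begin{algorithmic}[1]
\State \textbf{independently simulate} $Z\sim N(0,1)$ \textbf{and} $U\sim U(0,1)$
\State \textbf{set} $w=Z^2/(2t)$ \textbf{and solve} \eqref{eq: roots}
\If{$U\le r_-(w)$}
\State \textbf{return} $t\psi'(z_-)$
\ElsIf{$U\le r_-(w)+r_+(w)$}
\State \textbf{return} $t\psi'(z_+)$
\Else
\State \textbf{reject and goto} Step 1
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{cor}
Under the assumptions of this section, $r_-(w)+r_+(w)\le1$ for almost every $w>0$. An iteration of Algorithm \ref{alg: main} ends in rejection with probability $\delta_t=1-\int\hat p_t(y)\rd y$, and the total variation distance between the output and $X_t$ is at most $\delta_t$. If $\alpha\ge1$, then $\delta_t=O(1/t)$ as $t\to\infty$.
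\end{cor}

\begin{proof}
For $x\in\mathbb R$, let $m_x$ be the measure with Laplace transform $\sqrt t\,p_t(tx)$. Since $\int\sqrt t\,p_t(tx)\rd x=t^{-1/2}$, we have $\int m_x(\rd w)\rd x=(\pi w)^{-1/2}\rd w$. Keep only the atoms \eqref{eq: atom} and use $I'(x)=z$. This gives, for almost every $w$,
$$
\sum_\pm\frac1{|z_\pm|\sqrt{2\pi\psi''(z_\pm)}}\le\frac1{\sqrt{\pi w}},
$$
where the sum is over the roots that exist. This is the first claim.

The variable $Z^2/(2t)$ has density $\sqrt t\,e^{-tw}(\pi w)^{-1/2}$. The same change of variables shows that the value returned in one iteration has the defective density $\hat p_t$. So the output has density $\hat p_t/(1-\delta_t)$. Both this density and $p_t$ dominate $\hat p_t$, which gives the bound on the distance.

Finally, $\delta_t=\int(p_t-\hat p_t)$. Fix a compact neighborhood of $\psi'(0)$ in $\psi'(D)$. The part of the integral where $y/t$ lies in it is $O(1/t)$ by part 2 of Theorem \ref{thrm: bounds}. The rest is $O(1/t)$ by Chebyshev's inequality.
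\end{proof}

For the inverse Gaussian process, $\delta_t=0$ and we recover the exact method of \cite{MSH}. In general the algorithm is not exact, but its observed rejection rate estimates an upper bound on its error. Up to location and scale, the law $\mathrm{TS}_-(\alpha,\ell,1)$ of \cite{Grabchak26} is the law of a fixed TS process at time $t=\ell^{-\alpha}$. For that family, with $\alpha\in[1,2)$ fixed, the error is therefore $O(\ell^\alpha)$ as $\ell\to0$. This is the regime in which the rejection constant of the exact method in that paper diverges.

\section{Passage Times}\label{sec: passage}

Suppose that $X$ has no positive jumps and that its paths are not monotone. Then $T_x=\inf\{t:X_t>x\}$, $x\ge0$, is a possibly killed subordinator, and Kendall's identity states that
$$
t\,\rP(T_x\in\rd t)\,\rd x=x\,\rP(X_t\in\rd x)\,\rd t,\qquad t,x>0;
$$
see Chapter VII of \cite{Bertoin}.

\begin{cor}
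Let $X\in\TS_\alpha$, $\alpha\in(0,2)$, have no positive jumps and non-monotone paths, and let $\beta=\min\{\alpha,1/2\}$. Then the L\'evy measure of $(T_x)$ has density $t^{-1-\beta}q(t)$ with $q$ CM. That is, apart from killing, $(T_x)$ is in $\TS_\beta$.
\end{cor}

\begin{proof}
Let $g$ be continuous with compact support in $(0,\infty)$. For almost every $x>0$, Kendall's identity gives
$$
x^{-1}\rE[g(T_x);T_x<\infty]=\int_0^\infty g(t)t^{-1}p_t(x)\rd t.
$$
Letting $x\downarrow0$ shows that the L\'evy density is $t^{-1}p_t(0)$. By Theorem \ref{thrm: main}, $q(t)=t^\beta p_t(0)$ is CM.
\end{proof}

For $\alpha\ge1/2$, the L\'evy measure of the passage times is thus a mixture of the measures $t^{-3/2}e^{-st}\rd t$, $s\ge0$, which belong to inverse Gaussian laws and their stable limit. If $\psi'$ vanishes somewhere in $D$, then part 3 of Theorem \ref{thrm: bounds} shows that the index $1/2$ cannot be increased.

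\section{Extensions and Conclusions}\label{sec: ext}

For $0<\alpha\le1/2$, tempered $\alpha$-stability of a real L\'evy process is exactly the property that makes a gamma representation with shape $1-\alpha$ possible. For larger $\alpha$ the shape $1/2$ is always available, and it is the smallest possible one when the moment generating function is finite on an open interval. The saddlepoint approximation then appears as an explicit component of the law of $X_t$, and the remainder is a positive measure.

Two questions remain. First, we have not given $H$ in closed form. An efficient sampler for the remainder would turn Algorithm \ref{alg: main} into an exact method. Second, all of our results are univariate. For multivariate TS processes, we do not know whether a gamma representation exists with a shape that depends only on $\alpha$ and the dimension $d$. Brownian motion shows that such a shape would have to be at least $d/2$.

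\end{document}
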